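\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\Intf}[1]{\mathtt{E}_{#1}}
\newcommand{\Rem}{\mathcal R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\core}{core}

\title{The critical step-size exponent for sums of lower- and upper-$C^2$ integrands is $1-1/d+O(1/d^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
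We study the stochastic subgradient method on $\R^d$ for the sum of a lower-$C^2$ and an upper-$C^2$ normal integrand, with integrable curvature moduli and square-integrable Lipschitz moduli. No Sard or definability hypothesis is made. For nonincreasing steps comparable with $k^{-\alpha}$ and $1-1/(d+2)<\alpha\le1$, almost every bounded run has convergent values and only critical cluster points, in the difference-of-convex sense. For $d\ge10$ and $\alpha<1-1/(d-8)$, both conclusions fail for some steps of this kind, even without noise. Under global bounds on the moduli and on the initial gap, the best constant step reaches Goldstein-type $\varepsilon$-stationarity at a fixed radius in $\varepsilon^{-2d+O(1)}$ iterations in the worst case, up to factors depending on $d$. The positive results follow from a descent lemma for differences of convex functions whose error exponent $2d$ is optimal up to an absolute additive constant. As an application, we treat the conditional value-at-risk of a recourse cost.
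\end{abstract}

\section{Introduction}\label{sec:intro}

The basic algorithm for minimizing an expected-value functional $F(x)=\Intf{\varphi}(x):=\int_\Xi\varphi_\xi(x)\,\Pp(d\xi)$ on $\R^d$ is the stochastic subgradient method
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\gamma_k\,\mathsf v(\xi_k,x_k),
\end{equation}
where the $\xi_k$ are independent samples and $\mathsf v(\xi,x)$ is a subgradient of $\varphi_\xi$ at $x$. Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en \cite{AJPT} introduced lower- and upper-$C^2$ normal integrands, characterized them by one-sided quadratic inequalities, and proposed to use this structure in the analysis of algorithms. Each class separately has a Lyapunov function for \eqref{eq:sgd}. It is the Moreau envelope in the lower-$C^2$ case \cite{DD}, and $F$ itself in the upper-$C^2$ case.

Models often contain both classes at once. Recourse costs are upper-$C^2$, whereas nonsmooth convex penalties and the positive part in the conditional value-at-risk are lower-$C^2$. The sum is locally an arbitrary difference of convex functions, and neither Lyapunov function survives. The general convergence theory \cite{EN,BHS,DDKL} then requires a Sard-type condition on the critical values of $F$. Bolte, Le and Pauwels \cite{BLP} verify it for semialgebraic integrands and densities. For general distributions they obtain criticality of the essential cluster points only. R\'ios-Zertuche \cite{RZ} showed that, for path-differentiable functions, the values can oscillate and noncritical cluster points can occur.

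The purpose of this work is to determine how fast the steps must decrease when only the structure of \cite{AJPT} is available. Consider bounded runs, square-integrable Lipschitz moduli, and nonincreasing steps comparable with $k^{-\alpha}$, $\alpha\le1$. Let $\alpha_d$ be the least threshold above which the values always converge and the cluster points are always critical. We prove that
\[
1-\frac1{d-8}\ \le\ \alpha_d\ \le\ 1-\frac1{d+2}\qquad\text{for } d\ge10,
\]
and the upper bound holds for every $d$. Thus the Robbins--Monro conditions are insufficient for $d\ge11$, while steps of order $1/k$ work in every dimension. For a normalized class with global moduli, we also show that the iteration complexity with the best constant step lies between $c_d\varepsilon^{-(2d-10)}$ and $C_d\varepsilon^{-(2d+6)}$, the lower bound holding for $d\ge6$.

Our main tool is a descent lemma with an error proportional to $\beta^{-2d}$ at accuracy $\beta$. One factor $\beta^{-d}$ counts the distinguishable subgradients. The other reflects that a trajectory can reuse the same subgradients about $1/\beta$ times along each direction in which they are constant. The lower bounds show that the two factors can occur together in all but a bounded number of directions.

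Rates for the unmodified method on semialgebraic functions were obtained by Chzhen and Schechtman \cite{CS} through stratifications, which are not available here. Other algorithms have dimension-free guarantees \cite{KL,CMO}. The exponential lower bounds in \cite{Ko,DY} concern deterministic algorithms on the whole Lipschitz class, with no prescribed bound on convex components. Our proofs borrow three ideas: the packing of shrunken convex bodies used in cap coverings \cite{BL}, interpolation by maxima of tangent planes \cite{THG}, and the layout of the example in \cite{RZ}, where the iterates climb a Whitney arc \cite{Wh} and return along a descending path.

The paper is organized as follows. Section~\ref{sec:prelim} describes the model. Section~\ref{sec:descent} proves the descent lemma, and Section~\ref{sec:conv} derives convergence and complexity. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:app} gives an application.

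\section{Notation and preliminaries}\label{sec:prelim}

The norm is Euclidean, $\B$ is the closed unit ball, and $P_E$ is the orthogonal projection onto a subspace $E$. We write $\partial$ for the Clarke subdifferential and $\partial_\eta$ for the $\eta$-subdifferential of convex analysis. The letter $C$ denotes constants that may change from line to line.

\subsection{Two facts from convexity}

If $g:\R^d\to\R$ is convex and $L$-Lipschitz and $u\in\partial_\eta g(x)$, then
\begin{equation}\label{eq:transport}
\|u\|\le L\qquad\text{and}\qquad u\in\partial_{\eta+2L\|x'-x\|}\,g(x')\quad\text{for all }x'.
\end{equation}
For a convex body $K\subset\R^d$ with centroid $\bar q$, set $\core K:=\frac12(K+\bar q)$. This is a subset of $K$ of volume $2^{-d}\vol K$. Minkowski's inclusion $\bar q-K\subseteq d(K-\bar q)$ shows that every affine function $\lambda$ that is nonnegative on $K$ satisfies
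\begin{equation}\label{eq:core}
\max_K\lambda\le(d+1)\lambda(\bar q)\le2(d+1)\lambda(q)\qquad\text{for all }q\in\core K.
\end{equation}

\subsection{Sums of lower- and upper-$C^2$ integrands}

By \cite[Theorem~3.1]{AJPT}, a finite normal integrand $\varphi$ is lower-$C^2$ around a point with integrable curvature modulus $\varrho$ if and only if $\varphi_\xi+\frac{\varrho(\xi)}2\|\cdot\|^2$ coincides near that point with a finite convex normal integrand. It is upper-$C^2$ if $-\varphi$ is lower-$C^2$.

\begin{definition}\label{def:model}
Let $p\in(1,2]$. An integrand is \emph{$p$-admissible} if $\varphi=\varphi^++\varphi^-$, where $\varphi^\pm$ are finite normal integrands with $\varphi^\pm(\cdot,x)\in L^1_\Pp$ for all $x$ and, around every point,
\begin{enumerate}[label=(\roman*)]
\item $\varphi^+$ is lower-$C^2$ and $\varphi^-$ is upper-$C^2$, with curvature moduli in $L^1_\Pp$;
\item $\varphi^+$ and $\varphi^-$ are locally Lipschitz with moduli in $L^p_\Pp$.
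\end{enumerate}
\end{definition}

In \eqref{eq:sgd}, the point $x_0$ is deterministic, the $\xi_k$ are independent with law $\Pp$, and $\mathsf v$ is jointly measurable with $\mathsf v(\xi,x)\in\partial\varphi^+_\xi(x)+\partial\varphi^-_\xi(x)$. This includes every measurable selection of $\partial\varphi_\xi$. We set
\[
v(x):=\int_\Xi\mathsf v(\xi,x)\,\Pp(d\xi),\qquad \mathcal D(x):=\partial\Intf{\varphi^+}(x)+\partial\Intf{\varphi^-}(x).
\]
As usual in difference-of-convex programming, $x$ is \emph{critical} if $0\in\mathcal D(x)$.

\begin{lemma}\label{lem:local}
Let $\varphi$ be $p$-admissible and let $U$ be an open ball. There are Lipschitz convex functions $g,h:\R^d\to\R$ such that $F=g-h$ on $U$ and $v(x)\in\partial g(x)-\partial h(x)=\mathcal D(x)$ for $x\in U$. Moreover, $\sup_{x\in U}\E\|\mathsf v(\cdot,x)\|^p<\infty$.
\end{lemma}

\begin{proof}
Let $\bar x$ and $r$ be the center and radius of $U$. A finite covering gives moduli $\varrho\in L^1_\Pp$ and $\kappa\in L^p_\Pp$ valid on all of $U$. In particular $\|\mathsf v\|\le2\kappa$ there. The functions $g_\xi:=\varphi^+_\xi+\frac{\varrho(\xi)}2\|\cdot-\bar x\|^2$ and $h_\xi:=-\varphi^-_\xi+\frac{\varrho(\xi)}2\|\cdot-\bar x\|^2$ are convex on $U$. Their expectations $g,h$ are convex and $L$-Lipschitz on $U$ with $L=\E\kappa+r\E\varrho$. Extend them to $\R^d$ by infimal convolution with $L\|\cdot\|$. For $x\in U$, integrating $\langle\mathsf v(\xi,x),e\rangle\le g_\xi'(x;e)+h_\xi'(x;-e)$ gives $\langle v(x),e\rangle\le g'(x;e)+h'(x;-e)$. The right-hand side is the support function of $\partial g(x)-\partial h(x)$, and this set equals $\mathcal D(x)$ because the quadratic terms cancel.
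\end{proof}

\section{A descent lemma for differences of convex functions}\label{sec:descent}

An \emph{interval} is a set of indices $I=\{a,\dots,b-1\}$ with $a<b$. Given steps $\gamma_k$, directions $v_k$ and errors $e_k$, we write
\[
T_I:=\sum_{k\in I}\gamma_k,\qquad m_I:=\sum_{k\in I}\gamma_kv_k,\qquad S_I:=\sum_{k\in I}\|e_k\|.
\]

\begin{theorem}[Descent lemma]\label{thm:descent}
Let $g,h:\R^d\to\R$ be convex and $L$-Lipschitz, let $F=g-h$, and let $\eta>0$. Suppose that $0<\gamma_k\le\eta/L^2$ and
\[
x_{k+1}=x_k-\gamma_kv_k+e_k,\qquad v_k=u_k-w_k,\qquad u_k\in\partial_\eta g(x_k),\quad w_k\in\partial_\eta h(x_k)
\]
for all $k\in I=\{a,\dots,b-1\}$. Then, for every $\beta\in(0,L]$,
\begin{equation}\label{eq:descent}
F(x_b)-F(x_a)+\beta\|m_I\|\le C_d\Big(\beta^2T_I+LS_I+\eta\,(L/\beta)^{2d}\Big),
\end{equation}
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
By scaling we may take $L=1$. All constants in this proof depend only on $d$. Denote the left-hand side of \eqref{eq:descent} by $\Phi_\beta(I)$. It is subadditive when $I$ is split into intervals. Put $q_k:=u_k+w_k$ and
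\[
K_\beta(I):=\conv\{q_k:k\in I\}+\beta\B,\qquad V_\beta(I):=\vol K_\beta(I)/\vol(\beta\B).
\]
The number $V_\beta(I)\ge1$ is nondecreasing in $I$ and nonincreasing in $\beta$. We prove the following by induction on $n=0,\dots,d$.

\smallskip\noindent\emph{Claim.} Let $\beta>0$ and let $E$ be a subspace of codimension $n$. If $\|P_E(u_k-u_l)\|\le\beta$ and $\|P_E(w_k-w_l)\|\le\beta$ for all $k,l\in I$, then
\begin{equation}\label{eq:claim}
\Phi_\beta(I)\le M_n\big(\beta^2T_I+S_I+\eta\beta^{-n}V_\beta(I)\big),
\end{equation}
where $M_n\ge1$ depends only on $n$ and $d$.

\smallskip
For $n=d$ the hypothesis is void, and $V_\beta(I)\le(3/\beta)^d$ when $\beta\le1$. So the claim implies the theorem. If $\beta\ge1$, the claim follows from $\Phi_\beta(I)\le6\beta^2T_I+2S_I$. We therefore assume $\beta<1$.

We shall use one estimate twice. Let $I'\subseteq I$ be an interval, let $\Delta$ be the displacement of $x_k$ over $I'$, and let $v^*\in\conv\{u_k:k\in I\}-\conv\{w_k:k\in I\}$. Then $\|\Delta+m_{I'}\|\le S_{I'}$, $\|v^*\|\le2$ and $\|P_E(v^*-m_{I'}/T_{I'})\|\le2\beta$. Hence, for $M\ge0$,
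\begin{equation}\label{eq:flat}
\begin{aligned}
\langle v^*,P_E\Delta\rangle+M\beta\|P_E\Delta\|
&\le-\frac{\|P_Em_{I'}\|^2}{T_{I'}}+(M+2)\big(\beta\|P_Em_{I'}\|+S_{I'}\big)\\
&\le(M+2)^2\big(\beta^2T_{I'}+S_{I'}\big).
\end{aligned}
\end{equation}

Let $n=0$ and $\Delta=x_b-x_a$. By \eqref{eq:transport},
\[
F(x_b)-F(x_a)\le\langle u_{b-1}-w_a,\Delta\rangle+C(\eta+S_I).
\]
Since $\beta\|m_I\|\le\beta\|\Delta\|+S_I$, estimate \eqref{eq:flat} gives the claim. Now let $n\ge1$ and assume the claim for $n-1$.

\smallskip\noindent\emph{Step 1: thin intervals.} For an interval $I'\subseteq I$, let $s(I'):=\dist(0,\conv\{v_k:k\in I'\})$ and
\[
\theta(I'):=\min_{e\perp E,\ \|e\|=1}\ \max_{k,l\in I'}\ \max\{\langle u_k-u_l,e\rangle,\langle w_k-w_l,e\rangle\}.
\]
Set $A:=8(d+1)$ and $c_0:=1/(4M_{n-1})$. Call $I'$ \emph{thin} if $\theta(I')\le\max\{A\beta,c_0s(I')\}$. Singletons are thin, and so are subintervals of thin intervals.

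A thin interval $I'$ satisfies the hypothesis of the claim with $\beta':=2\max\{A\beta,c_0s(I')\}$ and the subspace $E\oplus\R e$, where $e$ attains the minimum above. Either $\beta'=2A\beta$, or $M_{n-1}\beta'^2T_{I'}\le\frac12\beta'\|m_{I'}\|$ because $\|m_{I'}\|\ge s(I')T_{I'}$. In both cases the induction hypothesis gives
\[
\Phi_{2\beta}(I')\le C\big(\beta^2T_{I'}+S_{I'}+\eta\beta^{1-n}V_\beta(I')\big).
\]
Let $\rho(I')$ be the maximum of $\|m_{I''}\|$ over the initial subintervals $I''$ of $I'$. Apply the last inequality to a maximizing $I''$ and to its complement in $I'$, if that is nonempty. We obtain a constant $C_*$ such that
\begin{equation}\label{eq:thin}
\Phi_\beta(I')+\beta\rho(I')\le C_*\big(\beta^2T_{I'}+S_{I'}+\eta\beta^{1-n}V_\beta(I')\big).
\end{equation}

Partition $I$ from the left into maximal thin intervals $I_i=\{a_i,\dots,a_{i+1}-1\}$, $i=1,\dots,r$. For $i<r$, the interval $I_i^+:=I_i\cup\{a_{i+1}\}$ is not thin. Put
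\[
K_i:=K_\beta(I_i^+),\qquad \eta_i:=\eta\beta^{-n}V_\beta(I_i^+)+S_{I_i}.
\]
Call an index $i<r$ \emph{short} if $\rho(I_i)<C_*\eta\beta^{-n}V_\beta(I_i)$. If $i<r$ is not short, the last term of \eqref{eq:thin} cancels, and $\Phi_\beta(I_i)\le C_*(\beta^2T_{I_i}+S_{I_i})$. If $i$ is short, then $\|x_k-x_{a_i}\|\le C\eta_i$ for $k\in I_i^+$. Thus, by \eqref{eq:transport},
\begin{equation}\label{eq:short}
u_k\in\partial_{C\eta_i}g(x_{a_i}),\qquad w_k\in\partial_{C\eta_i}h(x_{a_i})\qquad\text{for all }k\in I_i^+.
\end{equation}

\smallskip\noindent\emph{Step 2: jumps.} Say that $i<j$ are \emph{linked} if both are short and $\core K_i\cap\core K_j\neq\emptyset$. We show that $I':=\{a_i,\dots,a_j-1\}$ then satisfies
\begin{equation}\label{eq:jump}
\Phi_\beta(I')\le C\big(\beta^2T_{I'}+S_{I'}+\bar\eta\big),\qquad\bar\eta:=\eta_i+\eta_j.
\end{equation}
Let $\Delta:=x_{a_j}-x_{a_i}$, and let $\Delta g$ and $\Delta h$ be the corresponding increments of $g$ and $h$. By \eqref{eq:short}, the affine function $\lambda(q):=\Delta g+\Delta h-\langle q,\Delta\rangle$ is at least $-C\bar\eta-\beta\|\Delta\|$ on $K_i$ and at most $C\bar\eta+\beta\|\Delta\|$ on $K_j$. Applying \eqref{eq:core} at a common point of the cores gives $\lambda\le C\bar\eta+\frac A2\beta\|\Delta\|$ on $K_i$. For $k\in I_i^+$, the number $\lambda(q_k)$ is the sum of two terms, each at least $-C\bar\eta$ by \eqref{eq:short}. Therefore
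\begin{equation}\label{eq:tight}
\Delta g-\langle u_k,\Delta\rangle,\ \ \Delta h-\langle w_k,\Delta\rangle\ \in\ \big[-C\bar\eta,\ C\bar\eta+\tfrac A2\beta\|\Delta\|\big].
\end{equation}
Write $\Delta=P_E\Delta+\Delta^\perp$, $\theta=\theta(I_i^+)$ and $s=s(I_i^+)$. Comparing \eqref{eq:tight} for two indices yields
\[
\theta\|\Delta^\perp\|\le C\bar\eta+\tfrac A2\beta\|\Delta\|+\beta\|P_E\Delta\|.
\]
Since $I_i^+$ is not thin, $\theta>\max\{A\beta,c_0s\}$. Hence
\begin{equation}\label{eq:perp}
(\beta+s)\|\Delta^\perp\|\le C\big(\bar\eta+\beta\|P_E\Delta\|\big).
\end{equation}
Choose $v^*\in\conv\{v_k:k\in I_i^+\}$ with $\|v^*\|=s$. Averaging \eqref{eq:tight} and then using \eqref{eq:perp}, we get
\[
\Phi_\beta(I')\le\langle v^*,\Delta\rangle+C(\bar\eta+\beta\|\Delta\|+S_{I'})
\le\langle v^*,P_E\Delta\rangle+C(\bar\eta+\beta\|P_E\Delta\|+S_{I'}).
\]
Now \eqref{eq:flat} gives \eqref{eq:jump}.

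\smallskip\noindent\emph{Step 3: packing.} Start at $i=1$. From $i<r$, move to the largest $j>i$ linked to $i$ if there is one, and to $i+1$ otherwise. Stop at $r$. Let $\mathcal V$ be the set of short indices visited. Adding \eqref{eq:thin} and \eqref{eq:jump} along these moves, together with \eqref{eq:thin} for $I_r$, gives
\[
\Phi_\beta(I)\le C\Big(\beta^2T_I+S_I+\eta\beta^{-n}V_\beta(I)+\sum_{i\in\mathcal V}\eta_i\Big).
\]
No point lies in the cores of three indices $i<j<l$ of $\mathcal V$, since the move from $i$ would then skip $j$. All cores are contained in $K_\beta(I)$. Thus $\sum_{i\in\mathcal V}V_\beta(I_i^+)\le2^{d+1}V_\beta(I)$, and \eqref{eq:claim} follows.
\end{proof}

\section{Convergence and complexity}\label{sec:conv}

The errors $e_k$ in Theorem~\ref{thm:descent} allow us to remove the noise at a cost that does not involve $d$ in the exponent. The next lemma uses the moment argument of von Bahr and Esseen \cite{BE}.

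\begin{lemma}\label{lem:noise}
Let $(\zeta_k)_{k\in I}$, $I=\{a,\dots,b-1\}$, be martingale differences with $\E\|\zeta_k\|^p\le\sigma^p$, where $p\in(1,2]$, and let $\mu>0$. There are random vectors $r_k,e_k$ with $r_a=r_b=0$, $\|r_k\|\le\mu$, $r_{k+1}=r_k+\gamma_k\zeta_k+e_k$, and
\[
\E S_I\le\mu+C_p\,\sigma^p\mu^{1-p}\sum_{k\in I}\gamma_k^p.
\]
\end{lemma}

\begin{proof}
Put $\tilde r_k:=r_k+\gamma_k\zeta_k$. Let $e_k:=-\tilde r_k$ if $\|\tilde r_k\|>\mu$ or $k=b-1$, and $e_k:=0$ otherwise. The gradient of $\|\cdot\|^p$ is $(p-1)$-H\"older, so
\[
\E\|r_{k+1}\|^p+\E\|e_k\|^p=\E\|\tilde r_k\|^p\le\E\|r_k\|^p+C_p\sigma^p\gamma_k^p.
\]
Sum over $k$ and use $S_I\le\mu+\mu^{1-p}\sum_k\|e_k\|^p$.
\end{proof}

If $x_{k+1}=x_k-\gamma_k(v_k+\zeta_k)$ with $v_k\in\partial g(x_k)-\partial h(x_k)$, then $\hat x_k:=x_k+r_k$ satisfies $\hat x_{k+1}=\hat x_k-\gamma_kv_k+e_k$. By \eqref{eq:transport}, Theorem~\ref{thm:descent} applies to $(\hat x_k)$ with $\eta=2L\mu+L^2\max_k\gamma_k$.

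\begin{theorem}[Almost sure convergence]\label{thm:conv}
Let $\varphi$ be $p$-admissible on $\R^d$. Let $(\gamma_k)$ be positive and nonincreasing, with
\begin{equation}\label{eq:steps}
\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^{1+\theta}<\infty\quad\text{for some }0<\theta<\frac1{d+1/(p-1)}.
\end{equation}
Almost surely on the event that the sequence \eqref{eq:sgd} is bounded, $F(x_k)$ converges and every cluster point is critical. If, in addition, $v(x_k)\in\partial F(x_k)$ almost surely for all $k\ge1$, then every cluster point is Clarke critical.
\end{theorem}

Condition \eqref{eq:steps} holds for $\gamma_k\asymp k^{-\alpha}$ whenever $1-\frac1{d+p/(p-1)}<\alpha\le1$. The additional hypothesis holds when each $x_k$ with $k\ge1$ has a density, because the functions $g,h$ of Lemma~\ref{lem:local} are differentiable almost everywhere.

\begin{proof}
It suffices to fix an open ball $U$ and to work on the event that all iterates lie in $U$. Take $g,h$ from Lemma~\ref{lem:local}, and identify $F$ with $g-h$. Set $v_k:=v(x_k)$, and let $\zeta_k:=\mathsf v(\xi_k,x_k)-v_k$ if $x_k\in U$ and $\zeta_k:=0$ otherwise.

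For large $j$, consider the nonempty sets among the intervals $I_j:=\{k:2^{-j-1}<\gamma_k\le2^{-j}\}$, and put
\[
\beta_j:=2^{-j\theta/2},\qquad\mu_j:=2^{-j}\beta_j^{-2/(p-1)}.
\]
Apply Lemma~\ref{lem:noise} on $I_j$ with $\mu=\mu_j$. Then $\E S_{I_j}\le\mu_j+C\beta_j^2T_{I_j}$. By \eqref{eq:steps}, the series $\sum_j\beta_j^2T_{I_j}$ converges and $\mu_j\beta_j^{-2d}$ decreases geometrically. Hence, almost surely,
\[
\sum_j\mathcal E_j<\infty,\qquad\text{where }\mathcal E_j:=\beta_j^2T_{I_j}+S_{I_j}+\mu_j\beta_j^{-2d}.
\]
Theorem~\ref{thm:descent} bounds the increase of $F(\hat x_k)$ over any subinterval of $I_j$ by $C\mathcal E_j$. Therefore
\[
\limsup_{a\to\infty}\ \sup_{b>a}\ \big[F(\hat x_b)-F(\hat x_a)\big]\le0.
\]
So the bounded sequence $F(\hat x_k)$ converges. Since $\hat x_k-x_k\to0$, so does $F(x_k)$.

Now consider intervals $I$ with $T_I\le2$ whose left endpoints tend to infinity. The increment of $F$, the error $S_I$ and the parameter $\eta$ tend to zero. For each fixed $\beta$, Theorem~\ref{thm:descent} gives $\limsup\|m_I\|\le2C_d\beta$. Thus $m_I\to0$.

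Let $x_a\to\bar x$ along a subsequence, and choose intervals $I$ starting at $a$ with $1\le T_I\le2$. The preceding paragraph, applied to their initial subintervals, shows that $x_k\to\bar x$ uniformly for $k\in I$. Also, the convex combinations $m_I/T_I$ of the $v_k$ tend to zero. Both $\mathcal D$ and $\partial F$ are upper semicontinuous with compact convex values, so the two criticality assertions follow.
\end{proof}

To state a complexity bound, let $\mathcal C_d$ be the class of $2$-admissible problems in which $\varphi^\pm$ have Lipschitz and curvature moduli $\kappa,\varrho$ valid on all of $\R^d$, with
\[
\E\kappa^2\le1,\qquad\E\varrho\le1,\qquad F(x_0)-\inf F\le1.
\]
In the spirit of Goldstein \cite{Go}, we measure stationarity by
\[
\mathsf s(x):=\dist\Big(0,\ \conv\bigcup_{\|y-x\|\le1/4}\mathcal D(y)\Big).
\]

\begin{theorem}[Iteration complexity]\label{thm:complexity}
Let $\varepsilon>0$ be sufficiently small, depending on $d$.
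\begin{enumerate}[label=(\alph*)]
\item With the constant step $\gamma=\varepsilon^{2d+4}$, there is $N\le C\varepsilon^{-(2d+6)}$ such that $\min_{k\le N}\E\,\mathsf s(x_k)\le C_d\,\varepsilon$ for every problem in $\mathcal C_d$.
\item Let $d\ge6$. For every constant step $\gamma>0$, there is a deterministic problem in $\mathcal C_d$ such that $\mathsf s(x_k)>\varepsilon$ for all $k\le c_d\,\varepsilon^{-(2d-10)}$, where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Split the iterations into intervals $I=\{a,\dots,b-1\}$ of $\lfloor1/(16\gamma)\rfloor$ steps. Apply Lemma~\ref{lem:noise} on each with $\mu=\varepsilon^{2d+2}$, so that $\E S_I\le C\varepsilon^2$. We claim that
\[
F(x_b)-F(x_a)+\varepsilon T_I\,\mathsf s(x_a)\le C_d(\varepsilon^2+S_I).
\]
If $S_I>1/16$, this holds because $F$ is $2$-Lipschitz, $\mathsf s\le2$ and $\|x_b-x_a\|\le3S_I$. Otherwise $x_k$ and $\hat x_k$, $a\le k\le b$, stay in the open ball of radius $1/4$ about $x_a$. On this ball Lemma~\ref{lem:local} holds with $L=2$, and $\|m_I\|\ge T_I\mathsf s(x_a)$. So the claim follows from Theorem~\ref{thm:descent} with $\beta=\varepsilon$. Take expectations and average over the first $\lceil\varepsilon^{-2}\rceil$ intervals.
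\end{proof}

Part (b) is proved in Section~\ref{sec:sharp}.

\section{Gradient orbits that climb}\label{sec:lower}

In this section $R$ is a large power of $8$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimension.

\subsection{Interpolation}

A \emph{jet} is a triple $J=(x,v,f)$ consisting of a point, a vector and a value. For a \emph{base} $J$ and a \emph{target} $J'=(x',v',f')$, the \emph{remainder} is
\[
\Rem(J',J):=f'-f-\langle v,x'-x\rangle.
\]
Primes will always refer to the target. An \emph{orbit} with steps $\gamma_k$ is a sequence of jets such that $x_{k+1}=x_k-\gamma_kv_k$. A \emph{control} is a convex function $G$ together with a choice of $q_k\in\partial G(x_k)$ for each jet. Its divergence is
\[
D_G(x',J_k):=G(x')-G(x_k)-\langle q_k,x'-x_k\rangle\ge0.
\]
Divergences add when controls are added, and subgradients that we do not specify are arbitrary. If $\|q_k\|\le K$ for all $k$, we may assume that $G$ is $K$-Lipschitz, by replacing it with the supremum of these tangent planes.

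An orbit with unit steps can be rescaled to have step $\gamma$ by
\begin{equation}\label{eq:scale}
(x,v,f)\mapsto(\gamma sx,\ sv,\ \gamma s^2f),\qquad s>0.
\end{equation}
Functions are rescaled in the same way. This multiplies their slopes by $s$ and their second derivatives by $1/\gamma$.

\begin{lemma}\label{lem:interp}
Consider an orbit and a control with $(v_k)$ and $(q_k)$ bounded. Let $\chi\ge0$ be an even $C^2$ function with $\chi(0)=0$, and suppose that $\nabla\chi$ or $(x_k)$ is bounded. Assume that
\[
|\Rem(J_l,J_k)|\le D_G(x_l,J_k)+\chi(x_l-x_k)\quad\text{for all }k,l,
\]
and that $\inf_{k\ne l}\chi(x_l-x_k)>0$ for each $l$. Define $g:=\sup_kg_k$ and $h:=\sup_kh_k$, where
\[
h_k(x):=G(x_k)+\langle q_k,x-x_k\rangle-2\chi(x-x_k),\qquad g_k(x):=h_k(x)+f_k+\langle v_k,x-x_k\rangle.
\]
Then
\begin{equation}\label{eq:gap}
g_k(x_l)\le g(x_l)-\chi(x_l-x_k),\qquad h_k(x_l)\le h(x_l)-\chi(x_l-x_k).
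\end{equation}
Near $x_l$ we have $g=g_l$ and $h=h_l$. In particular, $F=g-h$ satisfies $F(x_l)=f_l$ and $\nabla F(x_l)=v_l$.
\end{lemma}

\begin{proof}
At $x_l$ we have $h_l-h_k=D_G+2\chi\ge\chi$ and $g_l-g_k=D_G+2\chi+\Rem\ge\chi$, with the arguments of the hypothesis. This gives \eqref{eq:gap}. The pieces are locally Lipschitz uniformly in $k$, so the positive gap persists near $x_l$.
\end{proof}

When $\chi$ is a multiple of $\|\cdot\|^2$, we add $2\chi$ to both $g$ and $h$. All pieces then become affine, so that $g$ and $h$ are convex and Lipschitz.

\subsection{Ladders}

Write the points of $\R^{n+5}$ as $x=(\omega,\pi)\in\R^4\times\R^{n+1}$.

\begin{definition}\label{def:ladder}
A \emph{ladder of order $n$} is an orbit $J_0,\dots,J_N$ in $\R^{n+5}$ with unit steps and distinct points, given for all large $R$, whose endpoints $a:=x_0$, $b:=x_N$ and height $H:=f_N-f_0$ satisfy:
\begin{enumerate}[label=(\roman*)]
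\item $H\asymp R^{2n+2}$, $N\lesssim H$, and $\max_k\|x_k-a\|\lesssim H\lesssim\|b-a\|$;
\item $\omega(a)=\omega(b)=0$, and $\omega_1\le0$ along the orbit;
\item $\|v_k\|\lesssim R$, and $|\Rem|\le D_{G_0}$ on all pairs of jets for an $O(R)$-Lipschitz control $G_0$.
\end{enumerate}
\end{definition}

We shall run a ladder repeatedly, returning each time through the $\omega$-space. The return paths are distinguished by unit vectors $\nu_k\in\R^4$, called \emph{labels}. Write $(k\bmod R)/R=\sum_{i\ge1}b_i8^{-i}$ as a finite expansion, identify each digit with its binary representation in $\{0,1\}^3$, and set
\[
\lambda_k:=\sum_i8^{-i/2}b_i,\qquad\nu_k:=(1,\lambda_k)/\|(1,\lambda_k)\|.
\]
Then $\nu_0=(1,0,0,0)$. Since $\|\lambda_k\|<1$, the first coordinate of $\nu_k$ is at least $1/\sqrt2$. If the digits of $k$ and $l$ first differ at position $i$, then $\|\lambda_k-\lambda_l\|\ge0.4\cdot8^{-i/2}$, while the residues differ by less than $8^{1-i}R$. Hence
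\begin{equation}\label{eq:labels}
\|\nu_k-\nu_l\|^2\gtrsim|k-l|/R\qquad\text{if }|k-l|\le R/2.
\end{equation}

Take a ladder with $f_0=0$, and put $\ell:=\lfloor H/4\rfloor$, $\bar N:=N+2\ell$ and $\sigma_0:=\min\{1/8,H/(8\bar N)\}\asymp1$. Let $\sigma,y_k\in\R^m$ and $\phi_k\in\R$ satisfy
\begin{equation}\label{eq:macro}
\|\sigma\|\le\sigma_0,\qquad\|y_{k+1}-y_k\|\lesssim H,\qquad|\phi_{k+1}-\phi_k|\le H/8.
\end{equation}
The \emph{lift} of the ladder is the following orbit with unit steps in the variables $(x,y)$. It alternates passes and bridges.

\smallskip\noindent\emph{Pass $k$.} The $x$-component follows an incoming ray, the ladder, and an outgoing ray. Its jets are, in order,
\[
(a+i\nu_k,\ \nu_k,\ i)_{i=\ell,\dots,1},\qquad J_0,\dots,J_{N-1},\qquad(b+i\nu_{k+1},\ -\nu_{k+1},\ H-i)_{i=0,\dots,\ell-1}.
\]
The $y$-component starts at $y_k$ and changes by $-\sigma$ at each step. An $x$-jet $(x,v,f)$ becomes $\big((x,y),(v,\sigma),f+\phi_k+\langle\sigma,y-y_k\rangle\big)$. Thus the pass leads from $A_k:=(a+\ell\nu_k,y_k)$ to $B_k:=(b+\ell\nu_{k+1},y_k-\bar N\sigma)$. We give $B_k$ the value $H-\ell+\phi_k-\bar N\|\sigma\|^2$.

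\smallskip\noindent\emph{Bridge $k$.} By \eqref{eq:macro}, the value at $B_k$ exceeds the value at $A_{k+1}$ by an amount $W_k\in[H/4,H]$. Join $B_k$ to $A_{k+1}$ in $M_k:=\lceil\|A_{k+1}-B_k\|^2/W_k\rceil\asymp H$ equal steps, interpolating the values linearly. For a base on the bridge and a target $i$ steps away on it, the point $A_{k+1}$ included, we have
\begin{equation}\label{eq:bridge}
\|\pi'-\pi\|\asymp i,\qquad|\Rem|\le iW_k/M_k^2\lesssim\|\pi'-\pi\|^2/H.
\end{equation}

Two jets of the lift can have the same $x$-component only if they belong to different passes, or to bridges whose indices differ by at least $R$. In each use below, their $y$-components then differ, so the points of the lift are distinct.

\begin{lemma}[Lifting]\label{lem:lift}
The lift has an $O(R)$-Lipschitz control $G$, depending only on $x$, with the following property. For two jets in passes or bridges with indices $k$ and $l$,
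\[
|\Rem|\le D_G+\begin{cases}
|\phi_l-\phi_k-\langle\sigma,y_l-y_k\rangle|&\text{if both are in passes},\\
0&\text{if one is in a bridge and }|k-l|\le R/4,\\
CH|k-l|&\text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}
With $C$ large, take
\[
G:=G_0+CR\Big((\omega_1)_++\|\omega\|+(\|\omega\|-\ell)_++\|\pi-\pi(a)\|+\|\pi-\pi(b)\|+\frac{\|x-a\|^2}H\Big).
\]
For $(\omega_1)_+$ we choose the subgradient $0$ on the ladder. For $\|\omega\|$ on a ray, and for $(\|\omega\|-\ell)_+$ on a bridge, we choose the label, where bridge $k$ has label $\nu_{k+1}$. For $\|\pi-\pi(c)\|$ we choose $0$ on rays with foot $c\in\{a,b\}$. All subgradients of $G$ at the jets are $O(R)$.

Suppose first that both jets are in passes. Their remainder is that of the $x$-jets plus $\phi_l-\phi_k-\langle\sigma,y_l-y_k\rangle$, so we only need to bound the former. Two ladder jets are handled by $G_0$. The other cases are as follows.
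\begin{enumerate}[label=(\arabic*)]
\item \emph{Base on the ladder, target on a ray with foot $c$.} Comparing the target with the ladder jet at $c$ gives $|\Rem|\le D_{G_0}+O(R\|x'-c\|)$. Here $\|x'-c\|\le\sqrt2\,\omega_1'$, and $\omega_1'$ is the divergence of $(\omega_1)_+$.
\item \emph{Base on a ray with foot $c$ and label $\nu$, target on the ladder.} The remainder vanishes at $c$, and the values are $O(R)$-Lipschitz on the ladder. Hence $|\Rem|\lesssim R(\|\omega'\|+\|\pi'-\pi(c)\|)$. The second term is a divergence. For the first, $\omega_1'\le0$ implies $\|\omega'\|-\langle\nu,\omega'\rangle\ge(1-1/\sqrt2)\|\omega'\|$.
\item \emph{Two rays.} If they have the same foot, $|\Rem|$ equals the divergence of $\|\omega\|$. Otherwise $|\Rem|\lesssim H\lesssim\|\pi(a)-\pi(b)\|$, which is again a divergence.
\end{enumerate}

Now suppose that one jet is in bridge $k$. If the other is in the same bridge, use \eqref{eq:bridge}. Three cases remain.
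\begin{enumerate}[label=(\arabic*),start=4]
\item \emph{The other jet is on an adjacent ray, with foot $c$.} If the base is on the ray, the remainder vanishes at the junction, so $|\Rem|\lesssim\|\pi'-\pi(c)\|$. If the base is on the bridge, \eqref{eq:bridge} gives $|\Rem|\lesssim\|\pi'-\pi\|^2/H+(\ell-\|\omega'\|)$. The last term is the divergence of $(\|\omega\|-\ell)_+$.
\item \emph{The other jet is on the ladder.} Then $|\Rem|\lesssim RH+H|k-l|$. Since $\|\omega'-\omega\|\ge\ell/\sqrt2$, the quadratic term of $G$ has divergence $\gtrsim CRH$.
\item \emph{The other jet is on a ray or bridge with label $\nu_j$, where $j\in\{l,l+1\}$ and $j\ne k+1$.} Then $|\Rem|\lesssim H|j-k-1|$, which suffices if $|k-l|>R/4$. Otherwise $\|\omega'-\omega\|\ge\frac\ell2\|\nu_j-\nu_{k+1}\|$ and \eqref{eq:labels} give $R\|\omega'-\omega\|^2/H\gtrsim H|j-k-1|$.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:ladder}
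Ladders of every order $n\ge0$ exist.
\end{proposition}

\begin{proof}
For $n=0$, take $\omega=0$. In the variable $\pi$, use the jet $(-R,-R,0)$ followed by $(i,-1,2R^2-i)$, $i=0,\dots,R^2$. The only nonzero remainders involve the first jet. They equal $-(2R^2+R)$ when it is the target, and $3R^2+(R-1)i$ when it is the base. The corresponding divergences of $G_0=3R|\pi+R/2|$ are $3R^2$ and $3R^2+6Ri$.

Given a ladder of order $n$, lift it with $m=1$, $\sigma=\sigma_0$, $y_k=kH$ and $\phi_k=\sigma_0y_k$ for $0\le k\le R^2$. The first error in Lemma~\ref{lem:lift} vanishes. If $|k-l|>R/4$, then
\[
\frac{|y'-y|^2}{RH}\gtrsim\frac{H|k-l|^2}R\gtrsim H|k-l|.
\]
So $G+Cy^2/(RH)$ dominates all remainders. Its subgradients at the jets are $O(R)$, because $|y|\lesssim R^2H$. The part of the lift from $A_0$ to $A_{R^2}$ has $O(R^2H)$ steps, height $\sigma_0R^2H$, and diameter comparable with the distance $R^2H$ between its endpoints. Both endpoints have $\omega=\ell\nu_0$, and $\omega_1\le\ell$ throughout. Translating $\omega$ by $-\ell\nu_0$ gives a ladder of order $n+1$.
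\end{proof}

\subsection{Sharpness of the exponents}\label{sec:sharp}

\begin{corollary}
For $d\ge6$, the exponent $2d$ in \eqref{eq:descent} cannot be replaced by any number smaller than $2d-10$, even for exact gradients and $e_k=0$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:interp} to a ladder of order $n=d-5$, with $\chi$ a sufficiently small positive multiple of $\|\cdot\|^2$. This gives convex $L$-Lipschitz functions with $L\asymp R$. If \eqref{eq:descent} held with exponent $r$, the choice $\eta=L^2$ would give $H\lesssim\beta^2H+L^2(L/\beta)^r$. For a small constant $\beta$, we get $R^{2n+2}\lesssim R^{2+r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}(b)]
Lift a ladder of order $n=d-6$ with $m=1$, $\sigma=-\sigma_0$, $y_k=kH$ and $\phi_k=0$ for all $k\ge0$. The $y$-component of every vector $v$ of the lift is at most $-c$, for a constant $c>0$. The values are periodic, and we start the method at a jet of least value $f_*$.

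The errors in Lemma~\ref{lem:lift} are at most $\chi(y'-y)$, where $\chi(y):=C(\sqrt{y^2+H^2}-H)$. Lemma~\ref{lem:interp} gives $O(R)$-Lipschitz functions $g,h$ that are lower-$C^2$ with curvature modulus $O(1/H)$.

Consider a point within distance $\tau H/R$ of the orbit, where $\tau>0$ is a small constant. By \eqref{eq:gap}, each piece that is active there comes from a jet whose $y$-coordinate is within $O(\sqrt\tau H)$ of that of the point. So the derivative of its $\chi$-term is $O(\sqrt\tau)$. Since $G$ does not depend on $y$, every element of $\partial g-\partial h$ at this point has $y$-component at most $-c/2$.

Rescale by \eqref{eq:scale} with $s\asymp1/R$, so that $g$ and $h$ are $1$-Lipschitz. Choose $R\asymp1/\varepsilon$ with $cs/2>\varepsilon$. If $\gamma\ge C'R^{-2n}$ for a large constant $C'$, the curvature modulus is at most $1$ and the radius $\gamma s\tau H/R$ is at least $1/4$. Replace $g$ by $\max\{g,h+f_*-1\}$, which changes nothing at distance less than $1/2$ from the orbit. The problem $\varphi^+=g$, $\varphi^-=-h$ belongs to $\mathcal C_d$, and $\mathsf s(x_k)>\varepsilon$ for all $k$.

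If $\gamma<C'R^{-2n}$, take instead $\varphi^+(x)=\max\{-2\varepsilon\langle e,x\rangle,-1\}$ with $\|e\|=1$, $\varphi^-=0$ and $x_0=0$. The method then needs at least $c_d/(\gamma\varepsilon^2)\gtrsim\varepsilon^{-(2n+2)}$ steps, and $2n+2=2d-10$.
\end{proof}

\subsection{A bounded orbit with a noncritical cluster point}

We use Assouad's generalized von Koch curve \cite[Section~4]{As}: there is a map $Y:[0,1]\to\R^3$ with
\[
\|Y(\theta')-Y(\theta)\|^2\asymp|\theta'-\theta|.
\]
After a similarity, its endpoints are $P:=Y(0)=(-1,0,0)$ and $Q:=Y(1)=(1,0,0)$.

\begin{theorem}\label{thm:fail}
Let $d\ge10$ and $0<\alpha<1-1/(d-8)$. There are Lipschitz convex functions $g,h$ on $\R^d$, nonincreasing steps $\gamma_k$ with $(k+1)^\alpha\gamma_k$ bounded above and away from zero, and a bounded sequence $(x_k)$ such that, with $F=g-h$:
\begin{enumerate}[label=(\alph*)]
\item $g$ and $h$ are affine near each $x_k$, and $x_{k+1}=x_k-\gamma_k\nabla F(x_k)$;
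\item $F(x_k)$ does not converge;
\item some cluster point $\bar x$ satisfies $0\notin\partial g(\bar x)-\partial h(\bar x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=d-10$, so that $1/\alpha>(n+2)/(n+1)$. Write $\mathbf x=(x,y,t,z)\in\R^{n+5}\times\R^3\times\R\times\R$, and let $y^1$ be the first coordinate of $y$. Put $z_j:=2^{-j}$ and $\delta_j:=4^{-j}$ for $j\ge1$.

\smallskip\noindent\emph{Step 1: climbs.} For a large $R=R_j$, let $K:=R^2/\delta_j^2$. Lift a ladder of order $n$ with
\[
\sigma=0,\qquad y_k=\sqrt K\,H\,Y(k/K),\qquad\phi_k=kH/8,\qquad0\le k\le K.
\]
All errors in Lemma~\ref{lem:lift} are $O(\|y'-y\|^2/H)$. Since $R$ divides $K$, the points $A_0$ and $A_K$ have the same $x$-component, which we translate to $0$. Rescale by \eqref{eq:scale} with $\gamma=\gamma^{(j)}:=1/(8H)$ and $s=8/\sqrt K$, and place the part from $A_0$ to $A_K$ in $\{t=0,\ z=z_j\}$. We call it \emph{climb $j$}.

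It goes from $(0,P,0,z_j)$ to $(0,Q,0,z_j)$ and raises the value by exactly $1$. Along it, $\|x\|+\|v\|\lesssim\delta_j$ and
\begin{equation}\label{eq:climb}
|\Rem|\le D_{G_j}+C\|y'-y\|^2,
\end{equation}
where $G_j$ depends only on $x$, is $O(\delta_j)$-Lipschitz, and may be assumed to vanish at $0$. For each jet, the pair formed by $y$ and the value gained so far is within $O(\delta_j)$ of some $(Y(\theta),\theta)$. For fixed $j$, the number of steps is
\[
O(\delta_j^{-2}R^{2n+4})=o\big((\gamma^{(j)})^{-1/\alpha}\big)\qquad\text{as }R\to\infty.
\]

\smallskip\noindent\emph{Step 2: the orbit.} Let $k_j:=\lceil(\gamma^{(j)})^{-1/\alpha}\rceil$. Set $\gamma_k:=\gamma^{(j)}$ for $k_j\le k<2k_j$, and $\gamma_k:=k^{-\alpha}$ otherwise. Choose the $R_j$ increasing so fast that $\gamma^{(j)}\le\delta_j$, climb $j$ has fewer than $k_j$ steps, and $\sum_{2k_j\le k<k_{j+1}}\gamma_k\ge\delta_j^{-1}+3$. The steps are nonincreasing, and $k^{-\alpha}\le\gamma_k\le4k^{-\alpha}$.

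Start climb $j$ at index $k_j$. Join its end to the start of climb $j+1$ by two straight segments, each traversed at constant velocity:
\[
(0,Q,0,z_j)\ \xrightarrow{\ \text{slow}\ }\ (0,0,1,\tfrac34z_j)\ \xrightarrow{\ \text{fast}\ }\ (0,P,0,z_{j+1}).
\]
The fast segment uses the last steps before $k_{j+1}$, of total duration in $[2,2+\delta_j]$. The slow one uses the remaining steps, of total duration at least $1/\delta_j$. On each segment, let the value decrease linearly by the squared length divided by the duration. Then remainders vanish along the segment, endpoints included.

The two decreases are $O(\delta_j)$ and $1+O(\delta_j)$. After adding a constant to all values, climb $j$ therefore starts with value $O(\delta_j)$. The orbit begins at index $k_1$, and we shift the indices to make it begin at $0$.

\smallskip\noindent\emph{Step 3: the control.} With $C$ large, let
\[
\mathcal G:=\sum_jG_j(x)+C\big(\|x\|+t_++|y^1|+\|(y-P,t)\|+\|(y-Q,t)\|+\|\mathbf x\|^2\big).
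\]
Choose the subgradient $0$ for $\|x\|$ on segments and for $t_+$ on climbs. For $|y^1|$ choose $1$ on slow segments and $-1$ on fast ones. For $\|(y-Q,t)\|$ at the first point of a slow segment, choose the same vector as on the rest of that segment. Up to an absolute positive factor, $D_{\mathcal G}$ is then at least $C(\|\mathbf x'-\mathbf x\|^2+\Lambda)$, where
\[
\Lambda:=\begin{cases}
t'&\text{base in a climb, target on a segment},\\
|(y^1)'|&\text{base and target on segments of different types},\\
\|x'\|+\|y'-Q\|&\text{base on a slow segment, target in a climb},\\
\|x'\|+\|y'-P\|&\text{base on a fast segment, target in a climb},\\
0&\text{otherwise}.
\end{cases}
\]
We check that $|\Rem|\le D_{\mathcal G}$, referring to climbs and segments as \emph{blocks}. Within a block this follows from \eqref{eq:climb} and Step~2.

Consider two consecutive blocks with junction $\mathbf c$. If the base is on a segment, the remainder vanishes at $\mathbf c$. The values are $O(1)$-Lipschitz on each block, so $|\Rem|\lesssim\|\mathbf x'-\mathbf c\|\lesssim\Lambda$. If the base is in climb $j$, apply \eqref{eq:climb} with target $\mathbf c$ and use $\|\mathbf x'-\mathbf c\|\lesssim t'$. This gives $|\Rem|\le D_{G_j}+O(\|y'-y\|^2+t')$.

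Now consider two distinct blocks that are not consecutive, and let $j$ be the index of the earlier one. They are at distance $\gtrsim z_j$. This is seen from the coordinate $z$, except for fast segment $j$ and slow segment $j+1$, where one uses $y^1$ and $z$ together. Hence errors of order $\delta_j+z_j|z'-z|$ are $O(\|\mathbf x'-\mathbf x\|^2)$. Up to such errors, we may compute the remainder in the variables $(y,t)$ with the following jets:
\[
\text{climb: }\big((Y(\theta),0),\,0,\,\theta\big),\qquad\text{slow: }\big((y,t),\,0,\,1\big),\qquad\text{fast: }\big((y,t),\,(\tfrac12,0,0,\tfrac12),\,t\big).
\]
Here $y^1=1-t$ on slow segments and $y^1=t-1$ on fast ones.
\begin{itemize}
\item For a base in a climb, the remainder is a difference of values. By the defining property of $Y$, it is $O(\|y'-y\|^2+t')$.
\item For two segments, the remainder is zero, except that it equals $(y^1)'$ for a slow base and a fast target.
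\item For a base on a segment and a target in a climb, it equals $\theta'-1=O(\|Y(\theta')-Q\|)$ in the slow case. In the fast case it equals $\theta'-\frac12(Y^1(\theta')+1)=O(\|Y(\theta')-P\|)$.
\end{itemize}
In all cases $|\Rem|\lesssim\|\mathbf x'-\mathbf x\|^2+\Lambda$, as required.

\smallskip\noindent\emph{Step 4: conclusion.} The points of the orbit are bounded and distinct. They are isolated, because their $z$-coordinates are positive and tend to zero. Lemma~\ref{lem:interp} with $\chi=\|\cdot\|^2$ gives Lipschitz convex $g,h$ satisfying (a). The values have both $0$ and $1$ as cluster points, which proves (b).

The point $\bar{\mathbf x}:=(0,P/2,1/2,0)$ is a limit of iterates on fast segments. Passing to the limit in \eqref{eq:gap}, we see that at $\bar{\mathbf x}$ the $k$-th pieces of $g$ and $h$ lie below the suprema by at least $\|\bar{\mathbf x}-\mathbf x_k\|^2$. Therefore $\partial g(\bar{\mathbf x})$ and $\partial h(\bar{\mathbf x})$ are contained in the convex hulls of the limits of $q_k+v_k+4\mathbf x_k$ and $q_k+4\mathbf x_k$, respectively, along subsequences with $\mathbf x_k\to\bar{\mathbf x}$. Along these, the $t$-component of $v_k$ tends to $1/2$. That of $q_k$ tends to a single limit, because $\mathcal G$ has a continuous partial derivative in $t$ near $\bar{\mathbf x}$. Every element of $\partial g(\bar{\mathbf x})-\partial h(\bar{\mathbf x})$ thus has $t$-component $1/2$, which proves (c).
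\end{proof}

The deterministic integrand $\varphi^+=g$, $\varphi^-=-h$ is $2$-admissible. So Theorems~\ref{thm:conv} and~\ref{thm:fail} give the bounds on $\alpha_d$ stated in the introduction.

\section{An application in structured optimization}\label{sec:app}

Minimizing the conditional value-at-risk of a loss $L_\xi(x)$ at level $\tau\in(0,1)$ amounts to minimizing the expectation of
\[
\psi_\xi(x,t):=t+\frac1{1-\tau}\big(L_\xi(x)-t\big)_+
\]
over $(x,t)\in\R^{d+1}$; see \cite{RU}. The case of a lower-$C^2$ loss is treated in \cite{AJPT}. Compact-recourse costs and optimistic partial-label losses are upper-$C^2$ instead, and then $\psi$ need not belong to either class.

\begin{corollary}
Let $L$ be a finite normal integrand with $L(\cdot,x)\in L^1_\Pp$ for all $x\in\R^d$. Suppose that, around every point, it is upper-$C^2$ with integrable curvature modulus and Lipschitz with square-integrable modulus. Apply \eqref{eq:sgd} to a measurable selection of $\partial\psi_\xi$, with $\gamma_k=(k+1)^{-\alpha}$ and $1-1/(d+3)<\alpha\le1$. Almost surely on bounded runs, $\Intf{\psi}(x_k,t_k)$ converges, and every cluster point is critical for the decomposition
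\[
\psi_\xi=\Big(t+\frac{\max\{-t,-L_\xi(x)\}}{1-\tau}\Big)+\frac{L_\xi(x)}{1-\tau}.
\]
If the iterates after the first have densities, every cluster point is Clarke critical for $\Intf{\psi}$.
\end{corollary}

\begin{proof}
The first summand is lower-$C^2$ with integrable curvature modulus, since finite maxima preserve this property. The second is upper-$C^2$. Both have square-integrable Lipschitz moduli, so Theorem~\ref{thm:conv} applies in dimension $d+1$.
\end{proof}

\section{Concluding comments}

For sums of lower- and upper-$C^2$ integrands with square-integrable Lipschitz moduli, we have determined $1/(1-\alpha_d)$ and the exponent of the constant-step complexity up to absolute additive constants. Their exact values in each dimension remain open. The lower bounds use deterministic orbits, and in Theorem~\ref{thm:fail} the steps are comparable with $k^{-\alpha}$ rather than equal to it. We have not shown that these orbits persist under a prescribed nondegenerate noise, and it would be interesting to know whether such noise can lower the leading coefficient of the complexity exponent.

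\end{document}
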